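# Matrosov's theorem with a family of auxiliary functions: a short proof by convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the nested Matrosov theorem of Teel, Loría, Panteley and Popović, a test for uniform global asymptotic stability of uniformly globally stable time-varying systems. The right-hand side is assumed to satisfy the Carathéodory conditions. The auxiliary functions are locally Lipschitz, with derivative bounds that hold almost everywhere. The nesting assumptions say that, away from the origin, the vector of these bounds has a first nonzero entry and that this entry is negative. This property survives averaging, and the theorem follows from a mean value argument. The proof uses no induction and constructs no weighted sum of the auxiliary functions.

## 1 Introduction

In nonlinear control design, an energy function often shows that the closed loop is stable, while its derivative is only negative semidefinite. For time-invariant systems, convergence is then usually obtained from the Krasovskii–LaSalle principle. For time-varying systems, Matrosov's theorem [1, 2] offers a substitute: one looks for a second, bounded function whose derivative stays away from zero where the energy is not dissipated. Tracking control of robots is a well-known application [3].

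When the damping reaches the state through a chain of integrators, it is natural to use more than two functions. Teel, Loría, Panteley and Popović [4] allow any finite ordered family, in which each derivative bound need only be nonpositive where all earlier bounds vanish. Their result is now called the nested Matrosov theorem [5]. It has been extended to hybrid systems [6] and to differential inclusions [7, 8]. Strict Lyapunov functions are constructed under related hypotheses in [9], and versions with weaker conclusions, in the spirit of LaSalle, appear in [10, 11].

The proof in [4] builds one function $\sum_i K_iV_i$ that decreases strictly on a given annulus. Two claims are established by contradiction, using accumulation points. The second is then applied repeatedly to choose the weights from last to first, and half of the margin of decrease is given up at each step. To our knowledge, the later proofs of the theorem and of its direct extensions also rely on such a weighted sum.

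### 1.1 Contributions of this paper

We prove the main theorem of [4] without choosing any weights. Along a solution that stays in an annulus, the time average of the vector of derivative bounds lies in a fixed compact convex set. The nesting assumptions force every point of that set to have a negative entry. Hence *some* auxiliary function decreases at a definite average rate. Since that function is bounded, the solution cannot stay long.

Which function decreases may depend on the solution and on the time interval. Allowing this is what removes the recursion. The argument also gives a one-line formula for the settling time, which is never worse than the estimate in [4]. We include the passage from inequalities valid almost everywhere to inequalities along solutions, which is left implicit in [4].

The theorem is that of [4], and the ingredients of our proof are standard. The convexity of the lexicographic order is classical; see [12, Lemma 2.2] for a closely related statement in optimization. Averaging the derivative of a bounded auxiliary function is the basis of the bounds on time averages in [13]. The use of Fubini's theorem to move a curve off a null set is familiar from nonsmooth analysis [14, Sections 2.5–2.6]; see also [15] on almost-everywhere Lyapunov conditions. Our contribution is to combine these into a proof of the theorem, which we have not seen done elsewhere.

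Section 2 shows the idea on an example. The theorem is stated in Section 3 and proved in Section 4. Section 5 concludes.

### 1.2 Mathematical preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathcal B(r)$ for the closed ball of radius $r$ about the origin, and $\mathcal H(\delta,\Delta):=\{x\in\mathbb R^n:\delta\le|x|\le\Delta\}$. Inequalities between vectors are entrywise. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

We study the system
$$\dot x=f(t,x),\qquad (t,x)\in\mathbb R\times\mathbb R^n. \tag{1}$$
Throughout, $f$ satisfies the *Carathéodory conditions*: it is measurable in $t$, continuous in $x$, and, for $x$ in any compact set, bounded by a locally integrable function of $t$. No regularity of $f$ is specified in [4], but some is necessary (Remark 1). Solutions are locally absolutely continuous and need not be unique.

A locally Lipschitz function $V(t,x)$, scalar or vector valued, is differentiable almost everywhere by Rademacher's theorem. At points of differentiability we set
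$$\dot V(t,x):=\frac{\partial V}{\partial t}(t,x)+\frac{\partial V}{\partial x}(t,x)f(t,x).$$

**Definition 1.** The origin of (1) is *uniformly globally stable* (UGS) if there is $\gamma\in\mathcal K_\infty$ such that every solution, with any initial time $t_\circ$, satisfies $|x(t)|\le\gamma(|x(t_\circ)|)$ for all $t\ge t_\circ$.

**Definition 2.** The origin is *uniformly globally attractive* (UGA) if for all $r,\sigma>0$ there is $T>0$ such that every solution with $|x(t_\circ)|\le r$ satisfies $|x(t)|\le\sigma$ for all $t\ge t_\circ+T$. It is *uniformly globally asymptotically stable* (UGAS) if it is both UGS and UGA.

We use two textbook facts.

**Fact 1** ([16, Theorem 17.2]). The convex hull of a compact subset of $\mathbb R^j$ is compact.

**Fact 2.** If an integrable function on an interval $[a,b]$, $a<b$, takes almost all its values in a closed convex set $D\subset\mathbb R^j$, then its average lies in $D$.

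Fact 2 is clear for a closed half-space, and $D$ is an intersection of such half-spaces [16, Theorem 11.5].

## 2 A damped chain: a case study

Let $a(\cdot)$ be continuous with $1\le a(t)\le2$, and consider
$$\dot x_1=x_2,\qquad \dot x_2=-x_1+x_3,\qquad \dot x_3=-x_2-a(t)x_3 .$$
The functions $V_1=\tfrac12|x|^2$, $V_2=x_2x_3$ and $V_3=x_1x_2$ satisfy $\dot V_i\le Y_i(x,a(t))$, where
$$
\begin{aligned}
Y_1(x,\psi)&=-x_3^2,\\
Y_2(x,\psi)&=-x_2^2+x_3(x_3-x_1-\psi x_2),\\
Y_3(x,\psi)&=-x_1^2+x_2^2+x_1x_3 .
\end{aligned}
$$
The first inequality gives UGS. For $x\ne0$, the signs of $Y=(Y_1,Y_2,Y_3)$ follow one of the patterns
$$(-,*,*),\qquad(0,-,*),\qquad(0,0,-),$$
according to whether $x_3$, $x_2$ or $x_1$ is the last nonzero state. Here $*$ stands for an arbitrary sign.

A convex combination of such vectors again follows one of the three patterns. So the convex hull of the values of $Y$ on $\mathcal H(\delta,\Delta)\times[1,2]$, with $0<\delta<\Delta$, is a compact set whose points all have a negative entry. By compactness, they all have an entry at most $-\varepsilon$, for one fixed $\varepsilon>0$.

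If a solution stays in $\mathcal H(\delta,\Delta)$ for a time $T$, the average of $Y$ along it lies in this hull. Thus one of the $V_i$ drops by at least $\varepsilon T$. Since $|V_i|\le\Delta^2$ on the annulus, we get $T\le2\Delta^2/\varepsilon$. The general proof is the same.

## 3 The nested Matrosov theorem

**Theorem 1** ([4, Theorem 1]). *Let $f$ satisfy the Carathéodory conditions. The origin of (1) is UGAS if the following assumptions hold.*

**Assumption 1.** *The origin of (1) is UGS.*

**Assumption 2.** *There are integers $j,m>0$ such that for every $\Delta>0$ one can find*

- *a number $\mu>0$,*
- *locally Lipschitz functions $V_1,\dots,V_j:\mathbb R\times\mathbb R^n\to\mathbb R$,*
- *a function $\phi:\mathbb R\times\mathbb R^n\to\mathbb R^m$,*
- *continuous functions $Y_1,\dots,Y_j:\mathbb R^n\times\mathbb R^m\to\mathbb R$,*

*satisfying, for each $i$ and almost all $(t,x)\in\mathbb R\times\mathcal B(\Delta)$,*
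$$|V_i(t,x)|\le\mu,\qquad|\phi(t,x)|\le\mu,\qquad\dot V_i(t,x)\le Y_i(x,\phi(t,x)). \tag{2}$$

**Assumption 3.** *For each $k\in\{1,\dots,j\}$ and $(z,\psi)\in\mathcal B(\Delta)\times\mathcal B(\mu)$: if $Y_i(z,\psi)=0$ for all $i<k$, then $Y_k(z,\psi)\le0$.*

**Assumption 4.** *For each $(z,\psi)\in\mathcal B(\Delta)\times\mathcal B(\mu)$: if $Y_i(z,\psi)=0$ for all $i\le j$, then $z=0$.*

No continuity of $\phi$ is needed. Because $V_i$ is continuous, the bound $|V_i|\le\mu$ holds on all of $\mathbb R\times\mathcal B(\Delta)$. From now on we write $V:=(V_1,\dots,V_j)$ and $Y:=(Y_1,\dots,Y_j)$.

**Remark 1.** Since (2) holds only almost everywhere, the continuity of $f$ in $x$ cannot simply be dropped. Take $n=1$, $f(x)=-x$ for $x\neq1$, and $f(1)=0$. Assumptions 1–4 hold with $j=1$, $V_1=x^2$ and $Y_1=-2x^2$, yet $x(t)\equiv1$ is a solution.

## 4 Proof of Theorem 1

We begin with two claims. Let $L$ be the set of nonzero vectors in $\mathbb R^j$ whose first nonzero entry is negative.

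**Claim 1.** *The set $L$ is convex, and $Y(z,\psi)\in L$ for all $(z,\psi)\in\mathcal B(\Delta)\times\mathcal B(\mu)$ with $z\ne0$.*

*Proof.* Let $y,y'\in L$ and $0<\theta<1$, and let $k$ be the first index at which $y$ or $y'$ is nonzero. Both $y_k$ and $y'_k$ are nonpositive, and at least one is negative. So the first nonzero entry of $\theta y+(1-\theta)y'$ is the $k$th, and it is negative.

For $z\ne0$, the vector $Y(z,\psi)$ is nonzero by Assumption 4, and its first nonzero entry is negative by Assumption 3. ∎

The second claim is the mean value theorem along solutions. If $V$ is $C^1$ and the inclusion $\dot V\in D$ holds everywhere, it is just Fact 2, and no regularity of $f$ is used. The proof below serves only to handle the exceptional null set.

**Claim 2.** *Let $U\subset\mathbb R^n$ be open, let $D\subset\mathbb R^j$ be closed and convex, and suppose that $\dot V(t,x)\in D$ for almost all $(t,x)\in\mathbb R\times U$. If a solution of (1) stays in $U$ on $[a,b]$, with $a<b$, then*
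$$\frac{V(b,x(b))-V(a,x(a))}{b-a}\in D. \tag{3}$$

*Proof.* Let $N$ be a Borel null set such that $V$ is differentiable and $\dot V\in D$ on $(\mathbb R\times U)\setminus N$. For $h\in\mathbb R^n$, put $x_h(t):=x(t)+h$. By Fubini's theorem and translation invariance,
$$\int_{\mathbb R^n}\int_a^b\mathbf 1_N(t,x_h(t))\,dt\,dh=0 .$$
Hence there are arbitrarily small $h$ for which $(t,x_h(t))\notin N$ for almost all $t\in[a,b]$. For such $h$, small enough, $x_h$ stays in a fixed compact subset of $U$. The function $t\mapsto V(t,x_h(t))$ is absolutely continuous, and for almost all $t$ the chain rule gives
$$\frac{d}{dt}V(t,x_h(t))=\dot V(t,x_h(t))+\frac{\partial V}{\partial x}(t,x_h(t))\,\big[f(t,x(t))-f(t,x_h(t))\big].$$

Average this identity over $[a,b]$ and let $h\to0$ through such values. The left side tends to the quotient in (3). The average of the first term on the right lies in $D$, by Fact 2. The average of the second tends to zero by dominated convergence, because $\partial V/\partial x$ is bounded on compact sets and $f$ is Carathéodory. As $D$ is closed, (3) follows. ∎

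We can now prove the theorem. By Assumption 1, only UGA remains to be shown. Given $r,\sigma>0$, set
$$\delta:=\gamma^{-1}(\sigma),\qquad\Delta:=\gamma(r)+\delta,$$
and take $\mu,V,\phi,Y$ from Assumption 2 for this $\Delta$. Let $C$ be the convex hull of $Y\big(\mathcal H(\delta,\Delta)\times\mathcal B(\mu)\big)$. It is compact by Fact 1 and contained in $L$ by Claim 1. The continuous function $y\mapsto\min_i y_i$ is therefore negative on $C$, and
$$\varepsilon:=-\max_{y\in C}\ \min_{1\le i\le j}y_i>0. \tag{4}$$
The set
$$D:=\{v\in\mathbb R^j: v\le y\text{ for some }y\in C\}$$
is closed and convex, since $C$ is compact and convex. Each of its points has an entry at most $-\varepsilon$. By (2), $\dot V(t,x)\in D$ for almost all $(t,x)\in\mathbb R\times\mathcal H(\delta,\Delta)$.

Consider a solution with $|x(t_\circ)|\le r$, and any time $t_1>t_\circ$ at which $|x(t_1)|>\sigma$. For $t\in[t_\circ,t_1]$, UGS gives $\sigma<|x(t_1)|\le\gamma(|x(t)|)$ and $|x(t)|\le\gamma(r)$. So on $[t_\circ,t_1]$ the solution stays in the open set $U:=\{x:\delta<|x|<\Delta\}$. By Claim 2, there is an index $i$ such that
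$$-\frac{2\mu}{t_1-t_\circ}\le\frac{V_i(t_1,x(t_1))-V_i(t_\circ,x(t_\circ))}{t_1-t_\circ}\le-\varepsilon .$$
Thus $t_1-t_\circ\le2\mu/\varepsilon$, and Definition 2 is satisfied with any $T>2\mu/\varepsilon$. ∎

**Remark 2.** No weighted sum gives a better settling time from the same bounds. Suppose that $K_i\ge0$ and $\sum_iK_iY_i\le-c<0$ on $\mathcal H(\delta,\Delta)\times\mathcal B(\mu)$. The argument of [4] then yields the time $2\mu\sum_iK_i/c$. Every $y\in C$ satisfies
$$\Big(\sum_iK_i\Big)\min_i y_i\le\sum_iK_iy_i\le-c,$$
so (4) gives $2\mu/\varepsilon\le2\mu\sum_iK_i/c$.

## 5 Conclusions

We have proved the nested Matrosov theorem for Carathéodory systems from two observations. The nested sign pattern is preserved by convex combinations, and the average rate of change of the auxiliary functions is bounded above by such a combination. Assumptions 3 and 4 enter only once, to ensure that every point of the convex hull $C$ has a negative entry. Any other hypothesis that ensures this on each annulus may replace them.
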